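\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}

\title{A short proof that pole swapping is subspace iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camps, Mach, Vandebril, and Watkins showed that every sequence of
pole-swapping moves on a Hessenberg pencil performs nested subspace
iterations driven by rational functions, provided that the poles and shifts
are not eigenvalues. A short, self-contained proof of this theorem is given.
The pencil evaluated at the current $k$th pole maps the $k$th right subspace
onto the $k$th left subspace, and the theorem follows by writing this
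relation down before and after a move. The proof uses no Krylov subspaces,
treats all moves alike, and requires neither properness of the pencil nor
invertibility of either of its matrices.
\end{abstract}

\noindent\textbf{Key words.} eigenvalue, rational QZ algorithm, pole
swapping, subspace iteration

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18

\section{Introduction}

The eigenvalues of a dense pencil $A-\lambda B$ are usually computed by the
QZ algorithm of Moler and Stewart \cite{MolSte73}. Building on work of
Berljafa and G\"uttel \cite{BerGut15}, Camps, Meerbergen, and Vandebril
\cite{CMV} extended it to the rational QZ (RQZ) algorithm, which proceeds by
inserting, swapping, and removing the poles of a Hessenberg pencil. They
proved that an RQZ step is a step of nested subspace iteration.

Camps, Mach, Vandebril, and Watkins \cite{CMVW} then found a theory that
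covers every algorithm assembled from these moves. Their main theorem
identifies the subspace iteration performed by one move
\cite[Thm.~4.3]{CMVW} and, in its general form, by an arbitrary sequence of
moves \cite[Thm.~5.2]{CMVW}. It is a statement about exact arithmetic, and it
assumes that no pole or shift is an eigenvalue. Its proof rests on the
correspondence between Hessenberg pencils and rational Krylov subspaces
established in \cite{CMV}.

In this note we prove both forms of the theorem at once, under the same
assumption, from the position of one zero entry and a dimension count.
Section~\ref{sec:pairs} gives the definitions, and Section~\ref{sec:conv}
gives the statements and the proof. Section~\ref{sec:use} specializes to RQZ
and QZ, and Section~\ref{sec:earlier} compares the argument with earlier ones
and records what it owes to them. The other main contribution of \cite{CMVW},
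a swapping procedure with improved backward error, is independent of this
theorem and is not discussed.

\section{Hessenberg pairs}\label{sec:pairs}

Let $A,B\in\mathbb{C}^{n\times n}$ form a regular pair. Poles, shifts, and
eigenvalues lie in $\mathbb{C}\cup\{\infty\}$, and for $\sigma=\infty$ the
expression $A-\sigma B$ stands for $B$. Thus $\sigma$ is an eigenvalue
exactly when $A-\sigma B$ is singular. We write
$\E_k=\operatorname{span}\{e_1,\ldots,e_k\}$, with $\E_0=\{0\}$.

We call $(A,B)$ a \emph{Hessenberg pair} when $a_{ij}=b_{ij}=0$ for $i>j+1$.
For $1\le k\le n-1$, we say that $\sigma$ is a \emph{pole at position $k$} if
the $(k+1,k)$ entry of $A-\sigma B$ is zero. This means that $\sigma$ equals
$\sigma_k=a_{k+1,k}/b_{k+1,k}$, unless both entries vanish, in which case
every $\sigma$ qualifies. In the first $k$ columns of a Hessenberg matrix,
the $(k+1,k)$ entry is the only one below row $k$ that can be nonzero. Hence
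\begin{equation}\label{eq:pole}
\sigma \text{ is a pole at position } k
\quad\Longleftrightarrow\quad (A-\sigma B)\E_k\subseteq\E_k .
\end{equation}
For $k=0$ and $k=n$ the inclusion always holds, so we agree to count every
$\sigma$ as a pole at positions $0$ and $n$. Then \eqref{eq:pole} is valid
for $0\le k\le n$.

\subsection*{Operations on Hessenberg pairs}

A \emph{core transformation} with index $k$, $1\le k\le n-1$, is a unitary
matrix $G_k$ that differs from the identity only in the $2\times2$ block in
rows and columns $k$ and $k+1$. Clearly
\begin{equation}\label{eq:core}
G_k\E_j=\E_j \qquad\text{for all } j\ne k .
\end{equation}

For $1\le k\le n$, a \emph{move at position $k$} is an equivalence
\[
A-\lambda B\;\longmapsto\;Q_k^*(A-\lambda B)Z_{k-1}
\]
from one Hessenberg pair to another that exchanges two poles: $\rho$ and
$\tau$ are poles at positions $k-1$ and $k$ before the move, and at positions
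$k$ and $k-1$, respectively, after it. Here $Q_k$ and $Z_{k-1}$ are core
transformations, except that $Z_0=Q_n=I$. We say that the move \emph{lowers}
$\rho$ and \emph{raises} $\tau$.

This description includes all of the moves of \cite[\S2]{CMVW}. For
$2\le k\le n-1$ we have a move of type II, which swaps $\rho=\sigma_{k-1}$
and $\tau=\sigma_k$. For $k=1$ we have the move of type I that replaces
$\tau=\sigma_1$ by a new pole $\rho$, which is then denoted $\sigma_0$. For
$k=n$ we have the move of type I that replaces $\rho=\sigma_{n-1}$ by a new
pole $\tau$, which is then denoted $\sigma_n$. How the cores are computed
plays no role below.

\section{Convergence theory}\label{sec:conv}

Following the usage of \cite{CMVW}, a convergence theorem is one that
identifies the subspace iteration an algorithm performs. Whether that
iteration converges depends on the shifts and is a separate question. Here is
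the theorem for a single move, \cite[Thm.~4.3]{CMVW}.

\begin{theorem}\label{thm:move}
Let $Q_k^*(A-\lambda B)Z_{k-1}$ be obtained from a Hessenberg pair by a move
at position $k$ that lowers $\sigma_{k-1}$ and raises $\sigma_k$, neither of
which is an eigenvalue. Then
\begin{align*}
Q_k\E_k&=(A-\sigma_{k-1}B)(A-\sigma_kB)^{-1}\E_k,\\
Z_{k-1}\E_{k-1}&=(A-\sigma_kB)^{-1}(A-\sigma_{k-1}B)\E_{k-1},
\end{align*}
while $Q_k\E_j=\E_j$ for $j\ne k$ and $Z_{k-1}\E_j=\E_j$ for $j\ne k-1$.
\end{theorem}

The last assertion is \eqref{eq:core}. The two displayed equations are the
one-move case of the general form of the theorem, \cite[Thm.~5.2]{CMVW},
which we prove directly.

\begin{theorem}\label{thm:main}
Let $Q^*(A-\lambda B)Z$ be obtained from a Hessenberg pair $(A,B)$ by any
finite sequence of moves, $Q$ and $Z$ being the products of their cores. Fix
$k$ with $1\le k\le n$. Suppose that exactly $m$ of the moves are at position
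$k$, that the $i$th of these lowers $\rho_i$ and raises $\tau_i$, and that no
$\rho_i$ or $\tau_i$ is an eigenvalue. Then
\begin{equation}\label{eq:main}
Q\E_k=M_m\cdots M_1\E_k
\qquad\text{and}\qquad
Z\E_{k-1}=N_m\cdots N_1\E_{k-1},
\end{equation}
where
\[
M_i=(A-\rho_iB)(A-\tau_iB)^{-1},\qquad N_i=(A-\tau_iB)^{-1}(A-\rho_iB).
\]
\end{theorem}

\begin{proof}
Throughout, $A$ and $B$ are the original matrices. At any stage of the
sequence the current pencil is $U^*(A-\lambda B)V$, where $U$ and $V$ are the
products of the cores used so far. Put $\Q_j=U\E_j$ and $\Z_j=V\E_j$. If
$\sigma$ is a current pole at position $j$, then \eqref{eq:pole} gives
$U^*(A-\sigma B)V\E_j\subseteq\E_j$, that is,
$(A-\sigma B)\Z_j\subseteq\Q_j$. If $\sigma$ is not an eigenvalue, both sides
have dimension $j$, so
\begin{equation}\label{eq:link}
(A-\sigma B)\Z_j=\Q_j .
\end{equation}

A move at position $j$ replaces $U$ by $UQ_j$ and $V$ by $VZ_{j-1}$, so by
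\eqref{eq:core} it changes none of these spaces except $\Q_j$ and $\Z_{j-1}$.
Thus only the moves at position $k$ affect $\Q_k$ and $\Z_{k-1}$, and those
moves leave $\Z_k$ and $\Q_{k-1}$ fixed. Write \eqref{eq:link} for $j=k$ and
$j=k-1$, just before and just after the $i$th such move, marking the new
spaces with primes:
\begin{equation}\label{eq:four}
\begin{aligned}
&\text{before:} & (A-\tau_iB)\Z_k&=\Q_k, &\quad
                  (A-\rho_iB)\Z_{k-1}&=\Q_{k-1},\\
&\text{after:}  & (A-\rho_iB)\Z_k&=\Q_k', &\quad
                  (A-\tau_iB)\Z_{k-1}'&=\Q_{k-1}.
\end{aligned}
\end{equation}
Eliminating $\Z_k$ from the left column gives $\Q_k'=M_i\Q_k$. Eliminating
$\Q_{k-1}$ from the right column gives $\Z_{k-1}'=N_i\Z_{k-1}$. Since
$U=V=I$ at the start and $U=Q$, $V=Z$ at the end, \eqref{eq:main} follows.
\end{proof}

To put the result in the form stated in \cite{CMVW}, suppose that $B$ is
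nonsingular. Substituting
$A-\sigma B=(AB^{-1}-\sigma I)B=B(B^{-1}A-\sigma I)$ into $M_i$ and $N_i$
turns \eqref{eq:main} into
\[
Q\E_k=r(AB^{-1})\E_k,\qquad Z\E_{k-1}=r(B^{-1}A)\E_{k-1},\qquad
r(z)=\prod_{i=1}^m\frac{z-\rho_i}{z-\tau_i},
\]
where a factor $z-\infty$ is read as $1$. Both theorems in \cite{CMVW} also
say that the change of coordinates returns the two spaces to $\E_k$ and
$\E_{k-1}$. This is immediate, as it acts on them by $Q^*$ and $Z^*$,
respectively.

\begin{remark}
The proof does not use properness of any pair in the sequence, nor
invertibility of $A$ or $B$. For a given $k$, it places no condition on the
poles exchanged at other positions.
\end{remark}

\begin{remark}
If some $\rho_i$ are eigenvalues but no $\tau_i$ is, the two relations in
\eqref{eq:four} that contain $\rho_i$ remain true with $\subseteq$ in place
of equality. The same eliminations give $M_i\Q_k\subseteq\Q_k'$ and
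$N_i\Z_{k-1}\subseteq\Z_{k-1}'$. In this case, which \cite{CMVW} excludes, we
therefore still have $M_m\cdots M_1\E_k\subseteq Q\E_k$ and
$N_m\cdots N_1\E_{k-1}\subseteq Z\E_{k-1}$.
\end{remark}

\section{Using Theorem~\ref{thm:main}}\label{sec:use}

An RQZ step, called the basic algorithm in \cite{CMVW}, starts from a
Hessenberg pair with poles $\sigma_1,\ldots,\sigma_{n-1}$. A shift $\rho$
enters at the top, is swapped to the bottom, and is replaced there by a new
pole $\sigma_n$. The following result is \cite[Thm.~6.1]{CMV} in the form
given in \cite[Thm.~4.2]{CMVW}.

\begin{corollary}
If none of $\rho,\sigma_1,\ldots,\sigma_n$ is an eigenvalue, then the
matrices $Q$ and $Z$ of an RQZ step satisfy, for $k=1,\ldots,n-1$,
\[
Q\E_k=(A-\rho B)(A-\sigma_kB)^{-1}\E_k,\qquad
Z\E_k=(A-\sigma_{k+1}B)^{-1}(A-\rho B)\E_k .
\]
\end{corollary}

\begin{proof}
The step makes one move at each position $j=1,\ldots,n$, and that move lowers
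$\rho$ and raises $\sigma_j$. Apply Theorem~\ref{thm:main} at position $k$
for $Q$ and at position $k+1$ for $Z$.
\end{proof}

When all of the $\sigma_j$ are infinite, the step is a single-shift QZ step
\cite[\S3]{CMVW}. If $B$ is nonsingular and $\rho$ is finite and not an
eigenvalue, we recover the classical formulas
$Q\E_k=(AB^{-1}-\rho I)\E_k$ and $Z\E_k=(B^{-1}A-\rho I)\E_k$.

\section{Connections to earlier work}\label{sec:earlier}

\subsection*{Proofs by rational Krylov subspaces}

The proof in \cite{CMVW} introduces two families of rational Krylov subspaces
and imports \cite[Thm.~5.6]{CMV}, which identifies $\E_k$ with a member of
each family when the pair is proper. It applies that theorem before and after
the move, and compares the results by factoring each rational Krylov subspace
through a polynomial one. The spaces $Q_1\E_1$ and $Z_1\E_1$ need separate
arguments, and singular $B$ is handled by continuity. A further result
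\cite[Lem.~5.1]{CMVW} carries matrix functions through the changes of
coordinates so that moves can be composed.

None of these steps is needed above, for two reasons. First, a Krylov
description of $\Q_k$ involves the starting vector and the first $k-1$ poles,
most of which cancel in the end. Relation \eqref{eq:link} instead describes
$\Q_k$ by one pole and one space, $\Z_k$, which the move does not disturb.
Second, all spaces are kept in the original coordinates, so the effects of
successive moves simply multiply.

The later multishift theory of \cite{SCMV} is also developed through rational
Krylov subspaces, and the convergence theorem for structured pencils in
\cite{MSVW} relies on \cite[Thm.~5.2]{CMVW}. There is now a monograph on pole
swapping \cite{Book}. Its text was not available to me, so the comparison
made here is with the papers cited.

\subsection*{Sources of the argument}

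Theorems~\ref{thm:move} and \ref{thm:main} are due to \cite{CMVW}, apart from
the slightly relaxed hypotheses. So are the idea of analyzing one move at a
time and the conventions involving $Z_0$, $Q_n$, $\sigma_0$, and $\sigma_n$.
The block triangular structure expressed by \eqref{eq:pole} is recorded in
\cite[Lem.~2.2]{CMV}. For an infinite pole, \eqref{eq:link} is the familiar
relation $B\Z_j=\Q_j$ that holds in the QZ algorithm because $Q^*BZ$ is
triangular.

The closest precedent is in \cite{CMVW} itself. Its separate arguments for
$Q_1\E_1$ (credited there to \cite{CMV}) and for $Z_1\E_1$ use the fact that
$(A-\sigma_1B)e_1$ is a multiple of $e_1$. They amount to the one-dimensional
cases of \eqref{eq:four}. The contribution of this note is to observe that
the same reasoning works at every position and at every stage of an
algorithm, and so proves the whole theorem.

\section{Conclusions}

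In a pole-swapping algorithm, a pole $\sigma$ at position $k$ that is not an
eigenvalue ties the left and right subspaces together by
$(A-\sigma B)\Z_k=\Q_k$. A move that changes this pole keeps one of the two
subspaces fixed, and so determines the other. The convergence theorem of
\cite{CMVW}, for one move or for any sequence of moves, is a direct
consequence.

\end{document}
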